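# The Additive Error of Mirror Descent for Variational Inequalities with δ-Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent solves a variational inequality with a bounded $\delta$-monotone operator and convex functional constraints up to a weak gap of $\delta+\varepsilon$. We ask whether the term $\delta$ comes from the problem or from the method. In dimension $n$, a feasible point with gap at most $n\delta/(2n+2)$ always exists, and this constant is sharp. Nevertheless, $\delta$ is the exact computational threshold. For every $c\in(1/2,1)$, reaching the gap $c\delta$ for an $L$-Lipschitz operator on the unit ball takes $(\Theta(L/\delta))^n$ evaluations. For affine operators the answer depends on the domain. A regularized mirror descent attains $\delta/4+\varepsilon$ on the Euclidean ball, where $1/4$ is optimal. On every $\ell_p$ ball with $1<p<\infty$ it attains $c_p\delta+\varepsilon$, with $c_p<1$ independent of the dimension. At the two endpoints no factor $c<1$ is attainable in polynomial time: on the cube unless NP = RP, and on the $\ell_1$ ball or the simplex unless the planted clique hypothesis fails.

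**Keywords:** Variational inequality · $\delta$-monotone operator · Mirror descent · Functional constraints · Lower bounds · Hardness of approximation.

## Introduction

Variational inequalities (VIs) with monotone operators give a common description of convex minimization, convex-concave games and many equilibrium models. The accuracy of an approximate solution is usually measured by the weak (Minty) gap, which mirror-type methods drive to zero [15]. Functional constraints can be handled by alternating between steps along the operator and steps along a violated constraint, an idea due to Polyak [17]. Recent methods for monotone VIs with smooth constraints can be found in [22, 23].

Alkousa, Stonyakin, Alashqar and Ablaev [1] analyze seven switching methods of this kind. They also allow the operator to be only *$\delta$-monotone*, meaning that the monotonicity inequality may fail by at most $\delta$. Each of their estimates then gains the same term $\delta$, with coefficient one, whatever the step size rule. This suggests two questions. What is the smallest multiple of $\delta$ for which a solution must exist? What is the smallest multiple that can be reached efficiently?

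We know of no earlier treatment of these questions. Operators that are monotone up to an additive constant appear in work on local boundedness [21], and they are related to the enlargements of monotone operators introduced in [5]. The closest complexity results are those of Anagnostides, Farina, Sandholm and Zhang [2]. For general operators, they show that deciding whether a Minty solution exists is coNP-complete. They also show that finding one to some constant accuracy takes exponentially many evaluations. These results do not relate the accuracy to $\delta$, so they leave open whether the coefficient one can be lowered.

We prove that the existence threshold is $\delta/2$ and the computational threshold is $\delta$. Between the two, exhaustive search is essentially optimal. We then turn to affine operators, which form the test class in [1] and leave nothing hidden from the algorithm. Here we improve the coefficient on every uniformly non-square ball. Our main hardness result shows that no improvement is possible on the cube, even for a symmetric linear operator that has an almost exact solution.

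The paper has five sections and three appendices. Sect. 1 fixes the setting, and Sect. 2 describes the algorithms. Sect. 3 gives the existence results and the analysis of the algorithms. Sect. 4 contains the lower bounds, and Sect. 5 concludes. The proofs are collected in the appendices.

## 1 Fundamentals

Let $(\mathbf E,\|\cdot\|)$ be an $n$-dimensional normed space with dual $(\mathbf E^*,\|\cdot\|_*)$, and let $Q\subset\mathbf E$ be convex and compact. Let $V$ be the Bregman divergence of a differentiable $1$-strongly convex function on $Q$, and put
$$\operatorname{Mirr}_y(p)=\arg\min_{u\in Q}\{\langle p,u\rangle+V(u,y)\}.$$
For $h>0$ and $y^+=\operatorname{Mirr}_y(hp)$ we have the standard inequality
$$h\langle p,y-x\rangle\le \tfrac{h^2}{2}\|p\|_*^2+V(x,y)-V(x,y^+)\qquad\forall x\in Q. \tag{1}$$

The constraint $g=\max_{1\le i\le m}g_i$ is convex and Lipschitz, with subgradients satisfying $\|\nabla g\|_*\le M_g$. The feasible set $X=\{x\in Q: g(x)\le0\}$ is assumed nonempty. The operator $F:Q\to\mathbf E^*$ satisfies $\|F(x)\|_*\le L_F$ on $Q$.

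**Definition 1.** For $\delta>0$, the operator $F$ is *$\delta$-monotone* on $Q$ if
$$\langle F(x)-F(y),x-y\rangle\ge-\delta\qquad\forall x,y\in Q.$$

**Example 1 (Inexact subgradients).** If $F(x)$ is a $\delta/2$-subgradient of a convex function at each $x$, then $F$ is $\delta$-monotone. This follows by adding two subgradient inequalities.

**Example 2 (Affine operators).** The operator $F(x)=Kx+q$ is $\delta$-monotone on $Q$ exactly when $\langle Kd,d\rangle\ge-\delta$ for all $d\in Q-Q$. If $Q$ is the unit ball of a norm $\|\cdot\|_Q$, this reads
$$\langle Kd,d\rangle\ge-\tfrac\delta4\|d\|_Q^2\qquad\forall d\in\mathbf E. \tag{2}$$

**Definition 2.** The *gap* of a point $y\in Q$ is
$$\operatorname{Gap}(y)=\sup_{x\in X}\langle F(x),y-x\rangle .$$
A point $y\in X$ with $\operatorname{Gap}(y)\le\sigma$ is called a *$\sigma$-solution*.

In [1] the supremum runs over all of $Q$. We restrict it to $X$, because otherwise even a monotone problem may have no approximate solution. For instance, if $Q=[-1,1]$, $F\equiv1$ and $g(x)=-x$, then $g(y)\le\varepsilon$ forces the supremum over $Q$ to be at least $1-\varepsilon$. All our lower bounds have $X=Q$, so they hold under both conventions.

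## 2 Mirror Descent Algorithms for VIs with δ-Monotone Operators

We use the non-adaptive switching scheme of [1], except that the productive steps follow an auxiliary operator $G$, which may differ from $F$.

> **Switching mirror descent driven by $G$.**
>
> **Input:** $\varepsilon>0$; $G:Q\to\mathbf E^*$ with $\|G\|_*\le L_G$; $x_0\in Q$; $R$ with $\max_{x\in Q}V(x,x_0)\le R^2$.
>
> Put $I=J=\emptyset$ and $N=\lfloor 2R^2\max\{L_G^2,M_g^2\}/\varepsilon^2\rfloor+1$. For $k=0,\dots,N-1$:
>
> 1. If $g(x_k)\le\varepsilon$, set $x_{k+1}=\operatorname{Mirr}_{x_k}(\varepsilon L_G^{-2}G(x_k))$ and add $k$ to $I$ (productive step).
> 2. Otherwise, set $x_{k+1}=\operatorname{Mirr}_{x_k}(\varepsilon M_g^{-2}\nabla g(x_k))$ and add $k$ to $J$ (non-productive step).
>
> **Output:** $\widehat x=\frac1{|I|}\sum_{k\in I}x_k$.

Table 1 lists three choices of $G$. The first is the one made in [1]. In the third, $j(x)$ is any subgradient of $\|\cdot\|_Q$ at $x$. The norm $\|\cdot\|_Q$ need not be the norm used in (1).

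**Table 1.** Algorithms 1–3.

| | Operator $F$ | Set $Q$ | $G(x)$ |
|---|---|---|---|
| Algorithm 1 | arbitrary | arbitrary | $F(x)$ |
| Algorithm 2 | affine | Euclidean unit ball | $F(x)+\frac\delta2x$ |
| Algorithm 3 | affine | unit ball of any norm | $F(x)+\frac\delta2 j(x)$ |

## 3 Existence of Solutions and Analysis of the Algorithms

Throughout this section, $F$ is $\delta$-monotone on $Q$.

### 3.1 Analysis of Algorithm 1

The usual analysis of the switching scheme needs only one inequality linking $G$ to $F$.

**Lemma 1.** *Suppose that*
$$\langle G(y)-F(x),y-x\rangle\ge-\sigma\qquad\forall y\in Q,\ x\in X. \tag{3}$$
*Then $I\ne\emptyset$, $g(\widehat x)\le\varepsilon$ and $\operatorname{Gap}(\widehat x)\le\sigma+\varepsilon$.*

*Proof.* See Subsec. A1.1.

For Algorithm 1, condition (3) holds with $\sigma=\delta$. This gives the estimate $\delta+\varepsilon$ in $O(\varepsilon^{-2})$ steps.

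### 3.2 Existence of solutions

**Theorem 1.** *There is a $\frac{n}{2(n+1)}\delta$-solution. For every $n$, the constant $\frac n{2(n+1)}$ is the best possible.*

*Proof.* See Subsec. A1.2.

For $F(x)=-x$, the constant $\delta$ is the squared diameter of $Q$, and the bound is the squared radius in Jung's theorem [13]. Our proof is the familiar Helly argument for that theorem, combined with minimax.

The next result explains the factor $1/2$. As in Example 1, every $\delta$-monotone operator is a monotone operator evaluated with error $\delta/2$, in the sense of the enlargements of [5].

**Theorem 2.** *There is a monotone operator $T:Q\to\mathbf E^*$ with $\|T\|_*\le L_F$ such that*
$$\langle T(y)-F(x),y-x\rangle\ge-\delta/2\qquad\forall x,y\in Q.$$

*Proof.* See Subsec. A1.3, which adapts the Debrunner–Flor extension argument [8].

**Remark 1.** By Lemma 1, the scheme driven by $G=T$ reaches the gap $\delta/2+\varepsilon$ in $O(\varepsilon^{-2})$ steps. The results of Sect. 4 therefore show that, in general, such a $T$ cannot be evaluated efficiently from $F$.

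### 3.3 Analysis of Algorithms 2 and 3

When $Q$ is the unit ball of a norm, let $\gamma\in[1,2]$ be any number such that
$$\min\{\|x+y\|_Q,\|x-y\|_Q\}\le\gamma\qquad\forall x,y\in Q.$$
The norm is *uniformly non-square* in the sense of James [11] if one can take $\gamma<2$.

**Theorem 3.** *Let $F$ be affine. Algorithms 2 and 3 return a point with $g(\widehat x)\le\varepsilon$, and the following hold.*

1. *For Algorithm 2, $\operatorname{Gap}(\widehat x)\le\frac\delta4+\varepsilon$. In every dimension there is an instance with $X=Q$ in which all points have gap at least $\delta/4$.*
2. *For Algorithm 3,*
$$\operatorname{Gap}(\widehat x)\le\frac{3+(\gamma-1)^2}{4}\,\delta+\varepsilon .$$

*Proof.* See Subsec. A1.4.

**Remark 2.** For the $\ell_p$ ball with $1<p<\infty$, Clarkson's inequalities [7] allow $\gamma=2^{\max\{1/p,\,1-1/p\}}<2$. The coefficient of $\delta$ is then a constant $c_p<1$, independent of the dimension and of the constraints. With the Euclidean prox-function and $\varepsilon$ a fixed fraction of $\delta$, the number of steps is polynomial in $n$, $L_F/\delta$ and $M_g/\delta$.

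## 4 Lower Bounds

In this section $X=Q$.

### 4.1 Lipschitz operators on the Euclidean ball

Let $Q$ be the Euclidean unit ball of $\mathbb R^n$, and consider the $\delta$-monotone operators on $Q$ with Lipschitz constant $\kappa\delta$. Let $N_c(n,\kappa)$ be the least $N$ such that some randomized algorithm, using at most $N$ evaluations, finds a $c\delta$-solution with probability at least $2/3$ for each such operator.

**Theorem 4.** *For $n\ge1$, $\kappa>1$ and $1/2<c<1$,*
$$\frac{\sqrt{1-c}}{6}\Big(\frac{\kappa-1}{2}\Big)^n\le N_c(n,\kappa)\le\Big(1+\frac{8\kappa}{c-1/2}\Big)^n .$$
*The lower bound already holds for operators with $L_F=3\delta$.*

*Proof.* See Subsec. A2.1. As in [2], the lower bound uses a perturbation hidden from the algorithm. Here it is chosen so that the loss matches $\delta$.

**Remark 3.** If $L_F=3\delta$ and $c>1$, Algorithm 1 needs $O(1+(c-1)^{-2})$ evaluations in any dimension. The transition therefore occurs exactly at $c=1$. Letting $\kappa\to\infty$ shows that, for the continuous bounded operators of [1], no finite number of evaluations guarantees any $c<1$. This holds even for $n=1$.

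### 4.2 Linear operators on the cube

**Theorem 5.** *Fix $0<\eta\le c<1$. Consider inputs consisting of a rational $\delta\in[1,2]$ and a symmetric rational matrix $K$, such that $F(x)=Kx$ is $\delta$-monotone on $Q=[0,1]^n$ and has an $\eta\delta$-solution. Suppose that a randomized polynomial-time algorithm finds a $c\delta$-solution with probability at least $2/3$ on every such input. Then* NP = RP.

*This remains true if the spectral norm of $K$ is bounded by a constant depending only on $c$ and $\eta$.*

*Proof.* See Appendix 3.

**Remark 4.** The substitution $x=(x'+\mathbf 1)/2$, $F'(x')=F(x)/2$ preserves both $\delta$ and the gap. Hence the theorem also covers affine operators on the $\ell_\infty$ ball.

### 4.3 Affine operators on the $\ell_1$ ball and the simplex

We use the *planted clique hypothesis* (see [10, 12, 14]) in the following form. No randomized polynomial-time test distinguishes the following two graphs with advantage bounded away from zero: the random graph $G(n,1/2)$, and the same graph with a clique added on $\lceil n^{1/3}\rceil$ random vertices.

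**Theorem 6.** *Fix $c\in[1/2,1)$, and let $Q$ be the $\ell_1$ ball or the standard simplex. Under the planted clique hypothesis, no randomized polynomial-time algorithm finds a $c\delta$-solution with probability at least $2/3$ for every rational affine $\delta$-monotone operator on $Q$. This remains true for $\delta\in[1,2]$ and polynomially bounded coefficients.*

*Proof.* See Subsec. A2.2.

**Remark 5.** Consider affine operators on $\ell_p$ balls whose coefficients are polynomially bounded relative to $\delta$. Under the two complexity assumptions above, Theorems 3, 5 and 6 show that the coefficient one can be efficiently lowered by a constant if and only if $1<p<\infty$.

## 5 Conclusion

The term $\delta$ in the estimates for mirror descent is more than twice what the existence of a solution requires. Yet it cannot be reduced efficiently for Lipschitz operators on a ball. Under standard assumptions, the same holds for affine operators on a cube or a simplex. For affine operators on uniformly non-square balls, a simple correction of the operator does reduce it, in the presence of arbitrary Lipschitz convex constraints.

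We have not determined the best efficient coefficient on $\ell_p$ balls for $p\notin\{1,2,\infty\}$. We also do not know whether Theorem 6 follows from a worst-case assumption.

## Appendix 1: Proofs of the Results in Section 3

### A1.1 Proof of Lemma 1

Fix $x\in X$. For $k\in J$ we have $\langle\nabla g(x_k),x_k-x\rangle\ge g(x_k)-g(x)>\varepsilon$. Summing (1) over all steps gives
$$\frac{\varepsilon}{L_G^2}\sum_{k\in I}\langle G(x_k),x_k-x\rangle\le R^2+\frac{\varepsilon^2|I|}{2L_G^2}-\frac{\varepsilon^2|J|}{2M_g^2}<\frac{\varepsilon^2|I|}{L_G^2},$$
where the last inequality follows from the choice of $N=|I|+|J|$. In particular, $I\neq\emptyset$.

By (3), $\langle F(x),x_k-x\rangle\le\langle G(x_k),x_k-x\rangle+\sigma$. Averaging over $I$ gives $\langle F(x),\widehat x-x\rangle<\sigma+\varepsilon$. Convexity of $g$ gives $g(\widehat x)\le\varepsilon$. ∎

### A1.2 Proof of Theorem 1

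Take finitely many pairs $(x_i,t_i)\in\mathbf E\times\mathbf E^*$ and a probability vector $\lambda$, and let $\bar x,\bar t$ be the $\lambda$-means. Expanding the sums shows that, for every $y$,
$$\sum_i\lambda_i\langle t_i,x_i-\bar x\rangle=\sum_i\lambda_i\langle t_i-\bar t,x_i-y\rangle=\frac12\sum_{i,k}\lambda_i\lambda_k\langle t_i-t_k,x_i-x_k\rangle. \tag{4}$$

We must show that the compact convex sets
$$\Big\{y\in X:\langle F(x),y-x\rangle\le \tfrac{n\delta}{2(n+1)}\Big\},\qquad x\in X,$$
have a common point. By Helly's theorem it suffices to consider $n+1$ of them, given by points $x_0,\dots,x_n$. The minimax theorem gives
$$\min_{y\in X}\max_i\langle F(x_i),y-x_i\rangle=\max_\lambda\min_{y\in X}\sum_i\lambda_i\langle F(x_i),y-x_i\rangle .$$
For a given $\lambda$, take $y=\bar x$ and apply (4) with $t_i=F(x_i)$. The terms with $i=k$ vanish, so the sum on the right is at most
$$\frac\delta2\Big(1-\sum_i\lambda_i^2\Big)\le\frac{n\delta}{2(n+1)}.$$

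For sharpness, let $X=Q$ be a regular simplex in $\mathbb R^n$ with edge length $\sqrt\delta$ and centroid $0$. The operator $F(x)=-x$ is $\delta$-monotone on it. The vertices satisfy $\|v_i\|_2^2=\frac{n\delta}{2(n+1)}$. Since $\sum_i v_i=0$, the average of $\langle F(v_i),y-v_i\rangle$ equals this number for every $y$. ∎

### A1.3 Proof of Theorem 2

Let $B$ be the ball of radius $L_F$ in $\mathbf E^*$. Consider monotone maps $T:Q'\to B$, with $Q'\subseteq Q$, that satisfy the required inequality for all $y\in Q'$ and $x\in Q$. By Zorn's lemma there is one that is maximal with respect to extension.

Form the triples $(x,F(x),\delta/2)$ for $x\in Q$ and $(x,T(x),0)$ for $x\in Q'$. Any two triples $(x_i,t_i,\omega_i)$ and $(x_k,t_k,\omega_k)$ satisfy
$$\langle t_i-t_k,x_i-x_k\rangle\ge-\omega_i-\omega_k. \tag{5}$$

Suppose that $y\in Q\setminus Q'$. We claim that some $t\in B$ satisfies $\langle t_i-t,x_i-y\rangle+\omega_i\ge0$ for all triples. By compactness it suffices to treat finitely many triples. By the minimax theorem it then suffices to satisfy each $\lambda$-average of these inequalities separately. The choice $t=\bar t\in B$ does so, by (4) and (5).

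Setting $T(y)=t$ now contradicts maximality. Hence $Q'=Q$. ∎

### A1.4 Proof of Theorem 3

By Lemma 1, the upper bounds follow once (3) is verified.

**Algorithm 2.** By (2), for $x,y\in Q$,
$$\langle G(y)-F(x),y-x\rangle\ge-\tfrac\delta4\|y-x\|_2^2+\tfrac\delta2\langle y,y-x\rangle=\tfrac\delta4\big(\|y\|_2^2-\|x\|_2^2\big)\ge-\tfrac\delta4 .$$
For sharpness, take $F(x)=-\frac\delta4x$. Given $y$, a unit vector $x$ with $\langle x,y\rangle\le0$ shows that $\operatorname{Gap}(y)\ge\delta/4$.

**Algorithm 3.** Put $r=\|y\|_Q=\langle j(y),y\rangle$ and $s=\langle j(y),x\rangle$. Then $s\le1$ and $r+s\le\|x+y\|_Q$. By (2),
$$\langle G(y)-F(x),y-x\rangle\ge-\tfrac\delta4\Lambda,\qquad \Lambda:=\|y-x\|_Q^2-2r+2s .$$
By the definition of $\gamma$, one of three cases occurs.

- If $r\le\gamma-1$, then $\Lambda\le(1+r)^2-2r+2=3+r^2$.
- If $r>\gamma-1$ and $\|y-x\|_Q\le\gamma$, then $\Lambda\le\gamma^2-2(\gamma-1)+2$.
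- If $r>\gamma-1$ and $\|y+x\|_Q\le\gamma$, then $s\le\gamma-r$, and so $\Lambda\le(1-r)^2+2\gamma\le(2-\gamma)^2+2\gamma$.

In each case $\Lambda\le3+(\gamma-1)^2$. ∎

## Appendix 2: Proofs of Theorems 4 and 6

### A2.1 Proof of Theorem 4

By scaling $F$ we may assume $\delta=1$. All norms in this proof are Euclidean.

**Upper bound.** Put $r=(c-1/2)/(4\kappa)$. Evaluate $F$ on an $r$-net of $Q$ with at most $(1+2/r)^n$ points. Let $\widetilde F(x)$ be the value of $F$ at a net point nearest to $x$.

The gaps of $F$ and $\widetilde F$ differ by at most $2\kappa r$ everywhere. By Theorem 1, a minimizer $y$ of the gap of $\widetilde F$ therefore satisfies $\operatorname{Gap}(y)\le1/2+4\kappa r=c$.

**Lower bound.** Put $r=2/(\kappa-1)$ and $s=\sqrt{1-c}$. For $z$ in the shell $1-s<\|z\|\le1$, define
$$e=\frac z{\|z\|},\qquad h(x)=\max\Big\{0,\,1-\frac{\|x-z\|}r\Big\},\qquad F_z(x)=x-2h(x)e .$$
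This operator is $\kappa$-Lipschitz and bounded by $3$. It is $1$-monotone, because $|h(x)-h(y)|\le1$ gives
$$\langle F_z(x)-F_z(y),x-y\rangle\ge\|x-y\|^2-2\|x-y\|\ge-1 .$$
If $\langle z,y\rangle\le0$, then
$$\langle F_z(z),y-z\rangle=(2-\|z\|)(\|z\|-\langle e,y\rangle)\ge1-(1-\|z\|)^2>c. \tag{6}$$

Fix the random bits of an algorithm that makes at most $N$ queries, and run it on the identity operator. Let $y$ be its output. Now draw $z$ uniformly from the shell, whose volume relative to $Q$ is $1-(1-s)^n\ge s$.

With probability at least $1/2-Nr^n/s$, we have $\langle z,y\rangle\le0$ and every query of this run is at distance at least $r$ from $z$. On this event the run on $F_z$ is identical to the run on the identity, and it fails by (6). Averaging over the random bits gives $1/2-Nr^n/s\le1/3$, that is, $N\ge sr^{-n}/6$. ∎

### A2.2 Proof of Theorem 6

Choose a rational $\xi\in(0,1/2]$ so small that, with $\delta=1+2\xi$,
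$$1-c\delta-3\xi>\sqrt{12\xi}.$$

Given a graph on $n$ vertices, let $A$ have entries $1$ on the diagonal and on edges, and $-1$ elsewhere. Put $k=\lceil n^{1/3}\rceil$ and $\lambda=\lceil n^{1/4}\rceil$. Let $S$ be the planted set, with $S=\emptyset$ if nothing is planted. Write $Z=A-\mathbf 1_S\mathbf 1_S^\top$ and $y(S)=\sum_{i\in S}y_i$.

**The noise matrix.** Conditionally on $S$, the entries of $Z$ above the diagonal are independent, centered and bounded by $1$. Its diagonal entries lie in $\{0,1\}$, and $Z$ vanishes on $S\times S$.

A symmetric $r\times r$ matrix with independent centered entries in $[-1,1]$ has spectral norm at most $C(\sqrt r+\tau)$ with probability at least $1-4e^{-\tau^2}$, where $C$ is an absolute constant [20, Corollary 4.4.8]. Take $r=2k$ and $\tau^2=3k\ln n$, and apply a union bound. With probability $1-o(1)$, all principal submatrices of $Z$ of order $2k$ have norm at most some $\beta=O(\sqrt{k\ln n})$.

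As in [6], split a vector $y$ into blocks of $k$ coordinates in order of decreasing magnitude. The Euclidean norm of each block after the first is at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding block. Summing over pairs of blocks gives
$$|\langle Zy,y\rangle|\le\beta\big(\|y\|_2+\|y\|_1/\sqrt k\big)^2.$$
We have $\beta=o(\lambda)$ and $\lambda=o(k)$. So for large $n$ we get $\lambda/k\le\xi$ and
$$|\langle Zy,y\rangle|\le\xi\,(1+\lambda\|y\|_2^2)\qquad\text{whenever }\|y\|_1\le2. \tag{7}$$
By Hoeffding's inequality, $\|Z\mathbf 1_S\|_\infty\le\xi k$ also holds with probability $1-o(1)$. We work on these two events.

**The operator.** For $x=(x_0,y)\in\mathbb R^{1+n}$, put
$$F(x)=\big(0,\ \lambda y-Ay\big)+\xi^{-1}\big(\langle\mathbf 1,x\rangle-1\big)\mathbf 1 .$$
Let $x,x'\in Q$, and write $d=x-x'=(d_0,y)$ and $t=|\langle\mathbf 1,d\rangle|$. Since $\|d\|_1\le2$, the positive and negative parts of $d$ each have mass at most $1+t/2$. Thus $|y(S)|\le1+t/2$, and (7) gives
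$$-\langle F(x)-F(x'),d\rangle=y(S)^2+\langle Zy,y\rangle-\lambda\|y\|_2^2-\frac{t^2}\xi\le\Big(1+\frac t2\Big)^2+\xi-\frac{t^2}\xi\le\delta .$$
So $F$ is $\delta$-monotone on $Q$, and a $c\delta$-solution exists by Theorem 1.

**The test.** Let $\widehat x=(\widehat x_0,\widehat y)$ be a $c\delta$-solution. The operator vanishes at $e_0=(1,0)\in Q$. Testing the gap at $(\widehat x+e_0)/2$ and using $\langle A\widehat y,\widehat y\rangle\le1$, we obtain
$$1>c\delta\ge\tfrac14\langle F(\widehat x),\widehat x-e_0\rangle\ge\tfrac14\big(\lambda\|\widehat y\|_2^2-1\big).$$
Hence (7) gives $|\langle A\widehat y,\widehat y\rangle-\widehat y(S)^2|\le6\xi$. If nothing is planted, it follows that $\langle A\widehat y,\widehat y\rangle\le6\xi$.

If a clique is planted, test the gap at $(0,u)$ with $u=\mathbf 1_S/k$:
$$c\delta\ge\langle Au-\lambda u,\,u-\widehat y\rangle=\Big(1-\frac\lambda k\Big)\big(1-\widehat y(S)\big)-\langle Zu,\widehat y\rangle\ge1-\widehat y(S)-3\xi .$$
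Therefore $\widehat y(S)^2>12\xi$, and so $\langle A\widehat y,\widehat y\rangle>6\xi$.

An algorithm as in the theorem thus yields a test, namely comparing $\langle A\widehat y,\widehat y\rangle$ with $6\xi$, that is correct with probability at least $2/3-o(1)$ under each distribution. This contradicts the hypothesis. ∎

## Appendix 3: Proof of Theorem 5

We encode a Boolean formula by local measures, in the style of Sherali and Adams [18]. Embedding such measures in a cube and enforcing linear relations by a quadratic penalty is related to the reduction in [3]. Conditioning with a telescoping potential is an idea from correlation rounding [4].

The difficulty here is that $\delta$-monotonicity concerns all differences of points of the cube. We must therefore control *signed* local measures, and do so with the asymptotically exact constant.

### A3.1 Stable formulas

For an assignment $y$, let $\operatorname{viol}(y)$ be the fraction of clauses that it falsifies. Let $\operatorname{dist}$ denote relative Hamming distance. We use the following result of Paradise [16]. It was formulated as Hypothesis 1 in [9], and it includes the isolation step of Valiant and Vazirani [19].

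**Fact.** *There are constants $b\in\mathbb N$ and $\alpha>0$ such that every language in* NP *has a randomized polynomial-time reduction to CNF formulas with the following properties. Each clause has at most $b$ variables, and each variable occurs in at most $b$ clauses. Moreover:*

- **(Y)** *For an input in the language, with at least inverse polynomial probability, the formula has a satisfying assignment $w$ such that $\operatorname{viol}(y)\ge\alpha\operatorname{dist}(y,w)$ for all $y$.*
- **(N)** *For an input outside the language, the formula always satisfies $\operatorname{viol}(y)\ge\alpha$ for all $y$.*

Fix a formula of type (Y) or (N), with no empty clause. We write $C$ both for a clause and for its set of variables. In case (Y), a partial assignment is called *wrong* if it disagrees with $w$ somewhere. In case (N), every partial assignment is called wrong. Put
$$\chi(t)=2|t|-t^2,\qquad \Gamma=6+2b^2/\alpha .$$

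### A3.2 An inequality for signed measures

**Lemma 2.** *Let $\mu\in\mathbb R$, and for each clause $C$ let $u_C:\{0,1\}^C\to\mathbb R$. Assume that:*

1. *$u_C$ vanishes on assignments falsifying $C$, and $\sum_au_C(a)=\mu$;*
2. *for each variable $i$ and bit $\beta$, the sum $v_i(\beta)=\sum_{a:\,a_i=\beta}u_C(a)$ is the same for all clauses $C\ni i$;*
3. *$|\sum_{a\in B}u_C(a)|\le1$ for every $B\subseteq\{0,1\}^C$.*

*Then, for a uniformly random clause $C$,*
$$\mathbb E\sum_{a\text{ wrong}}u_C(a)^2\le\Gamma\,\Big(\mathbb E\sum_a\chi(u_C(a))-\chi(\mu)\Big).$$

*Proof.* Let $a_C$ be an assignment that satisfies $C$ and maximizes $|u_C|$. Put
$$t_C=\sum_a|u_C(a)|,\qquad r_C=t_C-|u_C(a_C)|,\qquad\Delta_C=\sum_a\chi(u_C(a))-\chi(\mu).$$
Then $|\mu|\le t_C\le|\mu|+2r_C$.

The number $t_C+|\mu|$ is twice the larger of the positive and negative masses of $u_C$. By assumption 3 it is at most $2$. Hence
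$$\Delta_C=2(t_C-|\mu|)+\mu^2-\|u_C\|_2^2\ \ge\ t_C^2-\|u_C\|_2^2\ \ge\ t_Cr_C\ \ge\ 0. \tag{8}$$
It follows that
$$\|u_C\|_2^2\le t_C^2=\mu^2+(t_C-|\mu|)(t_C+|\mu|)\le\mu^2+4r_Ct_C\le\mu^2+4\Delta_C .$$
If $a_C$ is not wrong, the wrong assignments contribute at most $r_C^2\le\Delta_C$ to $\|u_C\|_2^2$. In all cases, therefore,
$$\sum_{a\text{ wrong}}u_C(a)^2\le4\Delta_C+\mu^2\,\mathbf 1[a_C\text{ is wrong}]. \tag{9}$$

Since $v_i(0)+v_i(1)=\mu$, we can choose an assignment $y$ with $|v_i(y_i)|\ge|\mu|/2$ for every variable that occurs in the formula. Call $C$ *bad* if $a_C\ne y|_C$, and let $\pi$ be the fraction of bad clauses.

If $a_C$ and $y$ differ at $i$, then the sum defining $v_i(y_i)$ omits $a_C$, so $r_C\ge|\mu|/2$. By (8), a bad clause has $\Delta_C\ge\mu^2/2$. Thus
$$\mu^2\pi\le2\,\mathbb E\Delta_C . \tag{10}$$

Every clause falsified by $y$ is bad, so $\operatorname{viol}(y)\le\pi$. In case (N) this gives $\Pr[a_C\text{ is wrong}]=1\le\pi/\alpha$.

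In case (Y), every variable occurs in a clause, since otherwise flipping it in $w$ would violate (Y). The number of variables is therefore at most $b$ times the number of clauses. Consequently
$$\Pr[y|_C\ne w|_C]\le b^2\operatorname{dist}(y,w)\le b^2\pi/\alpha .$$

In both cases $\Pr[a_C\text{ is wrong}]\le(1+b^2/\alpha)\pi$. Together with (9) and (10), this proves the lemma. ∎

### A3.3 A subspace and a quadratic form

Fix a rational $\xi>0$. Choose a constant $\ell$ such that $H=\sum_{s=1}^\ell 1/s\ge4\Gamma/\xi$.

The coordinates of $\mathbb R^n$ are indexed by pairs $(S,B)$, where $S$ is a set of at most $b\ell$ variables and $B\subseteq\{0,1\}^S$. Thus $n$ is polynomial in the size of the formula. For $d\in\mathbb R^n$ write $d_S(a)=d(S,\{a\})$. Let $W$ be the subspace defined by the following equations:

- $d(S,B)=\sum_{a\in B}d_S(a)$;
- $d_S(a)=\sum_{a':\,a'|_S=a}d_{S'}(a')$ whenever $S\subseteq S'$;
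- $d_S(a)=0$ whenever $a$ falsifies a clause contained in $S$.

Let $C_1,\dots,C_\ell$ be independent uniformly random clauses. Put $S_s=C_1\cup\dots\cup C_s$, with $S_0=\emptyset$. Let $\mathsf S=S_s$, where the index $s\in\{1,\dots,\ell\}$ is drawn independently with probability $1/(sH)$. Define
$$\varphi(d)=\mathbb E\sum_{a}d_{\mathsf S}(a)^2=\langle Ad,d\rangle,\qquad\varphi_{\rm err}(d)=\mathbb E\sum_{a\text{ wrong}}d_{\mathsf S}(a)^2 .$$
The matrix $A$ is diagonal, has rational entries in $[0,1]$, and is computable in polynomial time. The form $\varphi_{\rm err}$ is used only in the analysis.

**Lemma 3.** *For every $d\in W$, we have $\varphi_{\rm err}(d)\le\xi\|d\|_\infty^2$.*

*Proof.* By homogeneity, assume $\|d\|_\infty=1$. Put
$$P_s=\mathbb E\sum_a\chi(d_{S_s}(a)),\qquad e_s=\mathbb E\sum_{a:\ a|_{C_s}\text{ wrong}}d_{S_s}(a)^2 .$$
The positive and negative masses of each $d_S$ are at most $1$, because up to sign they are coordinates of $d$. Hence $0\le P_s\le4$.

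Fix $C_1,\dots,C_{s-1}$, write $S=S_{s-1}$, and fix $\tau\in\{0,1\}^S$. For a clause $C$ and $a\in\{0,1\}^C$, put $u_C(a)=d_{S\cup C}(\tau\cup a)$ if $\tau$ and $a$ agree on $S\cap C$. Otherwise put $u_C(a)=0$.

These functions satisfy the hypotheses of Lemma 2 with $\mu=d_S(\tau)$. Assumption 1 follows from the equations of $W$. Assumption 2 holds because $v_i$ is determined by $d_{S\cup\{i\}}$ and $\tau$. Assumption 3 holds because each sum in it is a coordinate of $d$.

Compatible pairs $(\tau,a)$ correspond bijectively to assignments of $S\cup C$, and $\chi(0)=0$. So summing Lemma 2 over $\tau$ and averaging over $C_1,\dots,C_{s-1}$ gives
$$e_s\le\Gamma(P_s-P_{s-1}),\qquad\text{and hence}\qquad\sum_{s=1}^\ell e_s\le4\Gamma .$$

A wrong assignment of $S_s$ is wrong on at least one of $C_1,\dots,C_s$. These clauses are exchangeable, so
$$\mathbb E\sum_{a\text{ wrong}}d_{S_s}(a)^2\le s\,e_s .$$
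Multiplying by $1/(sH)$ and summing over $s$ gives $\varphi_{\rm err}(d)\le4\Gamma/H\le\xi$. ∎

In case (N) we have $\varphi=\varphi_{\rm err}$, so
$$\varphi(d)\le\xi\|d\|_\infty^2\qquad\forall d\in W. \tag{11}$$

In case (Y), define $z(S,B)=\mathbf 1[w|_S\in B]$. Then $z\in W\cap[0,1]^n$ and $\varphi(z)=1$. Moreover, for all $d\in W$,
$$\langle Az,d\rangle=\mathbb E\,d_{\mathsf S}(w|_{\mathsf S}),\qquad \varphi(d)=\mathbb E\big[d_{\mathsf S}(w|_{\mathsf S})^2\big]+\varphi_{\rm err}(d)\le(1+\xi)\|d\|_\infty^2 . \tag{12}$$

### A3.4 The reduction

Choose $\xi\le\min\{1/12,\eta/3\}$ so small that $\delta=(1+\xi)^2$ satisfies $c\delta<1-2\sqrt\xi$. Let $\Pi$ be the orthogonal projector onto $W$. It is rational and computable in polynomial time. Put
$$\rho=\delta/\xi,\qquad K=\rho(\mathrm{Id}-\Pi)-\Pi A\Pi,\qquad F(x)=Kx .$$
The matrix $K$ is symmetric, with spectral norm at most $\rho$. For $x\in[-1,1]^n$ and $t=\|x-\Pi x\|_2$ we have
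$$\|\Pi x\|_\infty\le1+t,\qquad-\langle Kx,x\rangle=\varphi(\Pi x)-\rho t^2. \tag{13}$$

Run the assumed algorithm on $(K,\delta)$, stopping it at its polynomial time bound. Accept if it returns a point $\widehat x$ with
$$\varphi(\Pi\widehat x)>\xi\|\Pi\widehat x\|_\infty^2. \tag{14}$$
By (11), a formula of type (N) is never accepted. From now on, consider type (Y).

**The operator is $\delta$-monotone.** We have $Q-Q=[-1,1]^n$ and $(1+t)^2\le(1+\xi)+(1+1/\xi)t^2$. By (12) and (13), for $x\in[-1,1]^n$,
$$-\langle Kx,x\rangle\le(1+\xi)(1+t)^2-\rho t^2\le\delta .$$

**The point $z$ is an $\eta\delta$-solution.** For $x\in Q$, every coordinate $\theta$ of $\Pi x$ lies in $[-t,1+t]$, so $\theta^2-\theta\le t+t^2$. By (12), Lemma 3 and $\rho=1/\xi+2+\xi$,
$$\begin{aligned}\langle Kx,z-x\rangle&=\varphi(\Pi x)-\langle Az,\Pi x\rangle-\rho t^2\\&\le t+t^2+\xi(1+t)^2-\rho t^2\\&\le2\xi+t-t^2/\xi\ \le\ 3\xi\ \le\ \eta\delta .\end{aligned}$$
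The input is therefore admissible. With probability at least $2/3$, the algorithm returns $\widehat x\in Q$ with $\operatorname{Gap}(\widehat x)\le c\delta$.

**Such an output is accepted.** Test the gap at $z$ and apply the Cauchy–Schwarz inequality for $A$:
$$c\delta\ge\langle Kz,\widehat x-z\rangle=1-\langle Az,\Pi\widehat x\rangle\ge1-\sqrt{\varphi(\Pi\widehat x)} .$$
Hence $\varphi(\Pi\widehat x)>4\xi$.

Testing the gap at $\widehat x/2\in Q$ gives $\langle K\widehat x,\widehat x\rangle\le4$. With $t=\|\widehat x-\Pi\widehat x\|_2$, relations (12) and (13) then yield
$$\rho t^2\le4+2(1+t)^2 .$$
If $t\ge1$, the right side is at most $12t^2$, which is impossible since $\rho>12$. So $\|\Pi\widehat x\|_\infty\le2$, and (14) holds.

Inputs in the language are thus accepted with at least inverse polynomial probability, and other inputs are never accepted. Polynomially many repetitions give NP = RP. ∎

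## References

1. Alkousa, M.S., Stonyakin, F.S., Alashqar, B.A., Ablaev, S.S.: Mirror descent-type algorithms for the variational inequality problem with functional constraints. arXiv:2605.16262 (2026)
2. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025)
3. Arora, S., Berger, E., Hazan, E., Kindler, G., Safra, M.: On non-approximability for quadratic programs. FOCS (2005)
4. Barak, B., Raghavendra, P., Steurer, D.: Rounding semidefinite programming hierarchies via global correlation. FOCS (2011)
5. Burachik, R.S., Iusem, A.N., Svaiter, B.F.: Enlargement of monotone operators with applications to variational inequalities. Set-Valued Anal. 5 (1997)
6. Candès, E.J., Romberg, J., Tao, T.: Stable signal recovery from incomplete and inaccurate measurements. Comm. Pure Appl. Math. 59 (2006)
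7. Clarkson, J.A.: Uniformly convex spaces. Trans. Amer. Math. Soc. 40 (1936)
8. Debrunner, H., Flor, P.: Ein Erweiterungssatz für monotone Mengen. Arch. Math. 15 (1964)
9. Friggstad, Z., Khodamoradi, K., Salavatipour, M.R.: Exact algorithms and lower bounds for stable instances of Euclidean k-means. SODA (2019), arXiv:1807.05443
10. Hazan, E., Krauthgamer, R.: How hard is it to approximate the best Nash equilibrium? SIAM J. Comput. 40 (2011)
11. James, R.C.: Uniformly non-square Banach spaces. Ann. of Math. 80 (1964)
12. Jerrum, M.: Large cliques elude the Metropolis process. Random Structures Algorithms 3 (1992)
13. Jung, H.: Über die kleinste Kugel, die eine räumliche Figur einschliesst. J. Reine Angew. Math. 123 (1901)
14. Kučera, L.: Expected complexity of graph partitioning problems. Discrete Appl. Math. 57 (1995)
15. Nemirovski, A.: Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. 15 (2004)
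16. Paradise, O.: Smooth and strong PCPs. ITCS (2020), ECCC TR19-023
17. Polyak, B.T.: A general method of solving extremum problems. Soviet Math. Dokl. 8 (1967)
18. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. 3 (1990)
19. Valiant, L.G., Vazirani, V.V.: NP is as easy as detecting unique solutions. Theoret. Comput. Sci. 47 (1986)
20. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
21. Veselý, L.: Local uniform boundedness principle for families of ε-monotone operators. Nonlinear Anal. 24 (1995)
22. Wu, Y., Luo, Q., Ouyang, Y.: Parameter-free first-order method for constrained variational inequalities. arXiv:2611.00229 (2026)
23. Yao, Y., Jolaoso, L.O., Shehu, Y., Yao, J.-C.: Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds. arXiv:2609.32981 (2026)
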